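# Tempered Overfitting of Minimum-Norm ReLU Networks in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks are often trained until they fit noisy labels exactly. For two-layer ReLU networks of minimum weight norm, the resulting overfitting is known to be tempered in dimension one, and it can be benign when the dimension grows quickly with the sample size. Fixed dimensions larger than one have remained open. We show that overfitting is tempered in every fixed dimension $d\ge3$, for every bounded input density with bounded support and with no smoothness assumption on the target. When labels are flipped with probability $p$, the clean test error of the maximum-margin network lies asymptotically between $p$ and $p^{d/(d+3)}$, up to constants and powers of $\log(1/p)$. In regression with noise level $\sigma$, the $L^q$ error of the minimum-norm interpolant has exact order $\sigma$ for $q<2d/(d+3)$. The bounds hold for every interpolating network whose norm is within a constant factor of the minimum. The main step is a nearly sharp lower bound on the norm that a network needs to place narrow spikes at random points.

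## 1 Introduction

Fitting noisy data exactly is routine in machine learning. Overparameterized networks reach zero training error even when many labels are wrong, and they often still predict well [28]. Mallinar et al. [17] distinguish three outcomes as the sample size $n$ grows. Overfitting is *benign* if the excess error vanishes, *catastrophic* if the predictor becomes useless, and *tempered* if the excess error stays positive but is controlled by the noise level. Their experiments place interpolating neural networks in the tempered regime.

The basic model in which to test this observation is a two-layer ReLU network of unrestricted width, with both layers trained. Given inputs $X_i\in\mathbb R^d$ and labels $Y_i\in\{\pm1\}$, the maximum-margin network solves

$$
\min\ \frac12\sum_j\big(a_j^2+|w_j|^2+b_j^2\big)\quad\text{subject to}\quad Y_if(X_i)\ge1\ \ (i\le n),\qquad f(x)=\sum_ja_j(w_j\cdot x+b_j)_+. \tag{1}
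$$

This problem describes the limit of vanishing weight decay [27]. Under regularity and convergence assumptions, it also describes gradient flow on infinitely wide networks [7]. In regression the constraints become $f(X_i)=Y_i$.

Kornowski, Yehudai, and Shamir [15] proved that overfitting in (1) is tempered when $d=1$. Under additional assumptions, they proved that it is benign when $d$ exceeds roughly $n^2$. They examined the dimensions in between experimentally and left their analysis open. Joshi, Vardi, and Srebro [13] analyzed the regression problem, again for $d=1$. To our knowledge, for fixed $d>1$ none of the three outcomes had been ruled out.

**Main contributions.** We answer this question for minimum-norm networks in every fixed dimension $d\ge3$. Suppose the labels come from an arbitrary classifier $f^\star$ and are flipped independently with probability $p$. With probability tending to one, every solution of (1) satisfies

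$$
\frac{c\,p}{\log^{d/3}(1/p)}\ \le\ P\big(f^\star(X)f(X)\le0\big)\ \le\ C\,p^{\frac d{d+3}}\log^2(1/p). \tag{2}
$$

The network is therefore inconsistent at every positive noise level, and its limiting error vanishes with the noise. In regression with noise level $\sigma$, we obtain matching bounds

$$
c\,\sigma^q\le E|f(X)-f^\star(X)|^q\le C\,\sigma^q,\qquad 0<q<\frac{2d}{d+3}.
$$

Both results hold simultaneously for all feasible networks whose objective is within a constant factor of the optimum. In classification, any diverging factor permits benign overfitting.

Section 2 bounds the minimum norm by $O(n^{1/2+3/(2d)})$. Section 3 proves the upper bounds through a margin inequality that remains informative at this scale. Section 4 contains the main technical result, which determines the norm needed to confine the effect of noisy points to a set of small probability.

**Related work.** Benign overfitting has mostly been established in high dimensions, for example for linear regression [4], maximum $\ell_1$-margin classifiers [26], and leaky ReLU networks [9]. Harel et al. [11] prove tempered overfitting for threshold networks with binary weights, chosen at random or by minimum size. In dimension one, [15] bounds the clean error by powers of $p$ at every stationary point of (1), and shows that it has order $p$ at local optima. In [13], univariate regression is shown to be tempered for $L^q$ losses with $1\le q<2$ and catastrophic for $q\ge2$.

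The closest results in fixed dimension concern kernels. Rakhlin and Zhai [23] and Buchholz [5] prove inconsistency of kernel interpolation. Haas et al. [10] extend this to estimators of near-minimal norm, including those for neural tangent kernels, and [14] treats non-Hilbert Sobolev spaces. We follow the general plan of these works: bound the minimum norm using bumps, then show that narrower bumps cost too much.

Their second step relies on the local regularity that a Sobolev norm provides, and it does not carry over to (1). The function $\cos(\omega x_1)$ has network norm $O(\omega^2)$. Networks of the relevant norm can thus oscillate with unit amplitude at wavelength $n^{-(d+3)/(4d)}$, far below the spacing $n^{-1/d}$ of the data. We show instead that such fine structure cannot be aligned with a random sample.

## 2 Minimum-norm networks

**Function-space formulation.** Let $\mathbb B$ be the closed unit ball of $\mathbb R^d$ and write $\tilde x=(x,1)$. For $\theta$ in the unit sphere $S^d\subset\mathbb R^{d+1}$ and a finite signed measure $\mu$ on $S^d$, put

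$$
\phi_\theta(x)=(\theta\cdot\tilde x)_+,\qquad f_\mu=\int\phi_\theta\,d\mu(\theta),\qquad \|f\|=\min\{|\mu|(S^d):f=f_\mu\text{ on }\mathbb B\}.
$$

Let $\mathcal V(B)=\{f:\|f\|\le B\}$. The constant function $1$ is a single neuron, and $|f|\le\sqrt2\,\|f\|$ on $\mathbb B$. By rescaling neurons and applying Carathéodory's theorem, problem (1) is equivalent to minimizing $\|f\|$ under the same constraints once the width exceeds $n$ [1, 21].

**Statistical models.** Throughout, $d\ge3$ and $X$ has a density that is supported in $\mathbb B$ and bounded by $\Lambda$. Other bounded supports reduce to this case, because rescaling the inputs changes the norm by at most a constant factor. The observations $(X_i,Y_i)$ are i.i.d., and the noise $\xi$ below is independent of $X$.

**Definition 1.** We consider two models.

1. *Classification.* Here $Y=\xi f^\star(X)$, where $f^\star:\mathbb B\to\{\pm1\}$ is measurable and $\xi\in\{\pm1\}$ equals $-1$ with probability $p\in(0,1/2)$. A function is *feasible* if $Y_if(X_i)\ge1$ for all $i$.
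2. *Regression.* Here $Y=f^\star(X)+\sigma\xi$, where $Ef^\star(X)^2<\infty$, $\sigma>0$, $E\xi=0$, and $E\xi^2=1$. A function is *feasible* if $f(X_i)=Y_i$ for all $i$.

In either model, $B_n$ is the smallest norm of a feasible function. For $K\ge1$, $\mathcal I_n(K)$ is the set of feasible functions of norm at most $KB_n$.

"With high probability" means with probability tending to one as the sample size grows and all other parameters stay fixed. For a data-dependent $f$, the symbols $P$ and $E$ refer to a fresh observation, and $P_n$ is the empirical distribution. Unless stated otherwise, positive constants $c,C$ depend only on $d$ and $\Lambda$ and may change between occurrences. We set

$$
\kappa=\frac{2d}{d+3},\qquad\text{so that}\qquad n^{1/\kappa}=n^{\frac12+\frac3{2d}}.
$$

**The cost of interpolation.** The next lemma fits arbitrary residuals by bumps of adjustable width.

**Lemma 1.** *Every function in $C_c^\infty(\mathbb R^d)$ has finite norm. Let $(X_i,Z_i)_{i\le n}$ be i.i.d. with $0<EZ^2<\infty$. With high probability, for every $\delta\in(0,1]$ there is a function $g$ with $g(X_i)=Z_i$ for all $i$ and*

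$$
\|g\|\le C\delta^{-3/2}(EZ^2)^{1/2}\,n^{1/\kappa},\qquad P(g(X)\ne0)\le C\delta^d.
$$

The proof is in Appendix A. To apply the lemma, choose $f_0\in C_c^\infty$ with $E(f_0-f^\star)^2\le p$ in classification, or $E(f_0-f^\star)^2\le\sigma^2$ in regression. The residual $Z=Y-f_0(X)$ has second moment at most $10p$ or $2\sigma^2$, respectively. The function $f_0+g$ is feasible, and $\|f_0\|$ does not depend on $n$. Hence, with high probability,

$$
B_n\le C\sqrt p\,n^{1/\kappa}\quad\text{(classification)},\qquad B_n\le C\sigma\,n^{1/\kappa}\quad\text{(regression)}. \tag{3}
$$

## 3 Generalization results

The usual Rademacher bound for $\mathcal V(B)$ has order $B/\sqrt n$, which diverges at the norms in (3). Even a bound with the correct power of $n$ would be vacuous there if it lost a factor of $\log n$. The following inequality depends only on the ratio $B^\kappa/n$. Define the increasing function $\Phi(x)=x\log^2(e+1/x)$.

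**Theorem 1.** *Let $(X,Y)$ have any distribution on $\mathbb B\times\{\pm1\}$, and fix $B\ge1$. With probability at least $1-1/n$, every $f\in\mathcal V(B)$ satisfies*

$$
P\big(Yf(X)\le0\big)\le8P_n\big(Yf(X)<1\big)+C\,\Phi(B^\kappa/n),
$$

*where $C$ depends only on $d$.*

We prove this in Appendix B.1. In the classification model every function has $P(Yf(X)\le0)\ge p$, so Theorem 1 implies that with high probability

$$
B_n\ge c(d,p)\,n^{1/\kappa}. \tag{4}
$$

The maximum margin $1/B_n$ therefore has exact order $n^{-1/2-3/(2d)}$. Combining Theorem 1 with (3) gives our upper bounds, which are proved in Appendix B.2.

**Theorem 2.** *In the classification model, with high probability every $f\in\mathcal I_n(K)$ satisfies*

$$
P\big(f^\star(X)f(X)\le0\big)\le C\,p^{\frac d{d+3}}\log^2(1/p),
$$

*where $C$ depends only on $d,\Lambda,K$.*

**Theorem 3.** *In the regression model, fix $0<q<\kappa$. With high probability every $f\in\mathcal I_n(K)$ satisfies $E|f(X)-f^\star(X)|^q\le C\sigma^q$, where $C$ depends only on $d,\Lambda,K,q$.*

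## 4 Fundamental hardness

To overfit benignly, a network must take the wrong sign at every noisy training point and the right sign on nearly all of the remaining space. Our main result determines the norm that this requires.

**Theorem 4.** *There are constants $c,\varepsilon_0>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_0]$ and let $X_1,\dots,X_m$ be i.i.d. copies of $X$. With probability tending to one as $m\to\infty$, every function $f$ such that*

$$
f(X_i)\le-1\ \text{ for all }i\qquad\text{and}\qquad P(f(X)<0)\le\varepsilon
$$

*satisfies*

$$
\|f\|^2\ge\frac{c\,m^{1+3/d}}{\varepsilon^{3/d}\log(1/\varepsilon)}.
$$

Lemma 1 with $Z\equiv-1$ and $\delta\asymp\varepsilon^{1/d}$ shows that this bound is sharp up to the factor $\log(1/\varepsilon)$.

The proof is in Appendix C.1, and its idea is as follows. If the norm were smaller, we could compress $f$ to a member $h$ of a family of size $e^{m/16}$ that is chosen before seeing the data. The function $h$ need not reproduce the values of $f$. It does reproduce their shape along short arithmetic progressions through most sample points, up to an affine term and a small quadratic error. Most sample points thus look like strict local minima of $h$ after a tilt.

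A fixed function has few such points, because the tilts must increase rapidly along a line and their range is bounded. Some member of the family would therefore predict the locations of random points, which a union bound rules out.

Theorem 4 and (3) give the following lower bounds.

**Theorem 5.** *In the classification model, with high probability every $f\in\mathcal I_n(K)$ satisfies*

$$
P\big(f^\star(X)f(X)<0\big)\ge\frac{c\,p}{\log^{d/3}(1/p)},
$$

*where $c$ depends only on $d,\Lambda,K$.*

**Theorem 6.** *In the regression model, with high probability every $f\in\mathcal I_n(K)$ satisfies $P(|f(X)-f^\star(X)|\ge c\sigma)\ge c$, where $c$ depends only on $d,\Lambda,K$ and the law of $\xi$. In particular, $E|f(X)-f^\star(X)|^q\ge c^{1+q}\sigma^q$ for every $q>0$.*

Inconsistency does not require the noise to be independent of the input.

**Corollary 1.** *Let $Y\in\{\pm1\}$ have conditional probability $\eta(x)=P(Y=1\mid X=x)$, and suppose that $P(\eta(X)\notin\{0,\frac12,1\})>0$. Define $\mathcal I_n(K)$ as in classification. There is $c>0$, depending on $K$ and the distribution, such that with high probability the misclassification risk of $\operatorname{sign}f$ exceeds the Bayes risk by at least $c$ for every $f\in\mathcal I_n(K)$.*

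Finally, the restriction to a constant factor $K$ cannot be weakened.

**Proposition 1.** *In the classification model, if $K_n\to\infty$, then $\inf_{f\in\mathcal I_n(K_n)}P(f^\star(X)f(X)\le0)\to0$ in probability.*

These four statements are proved in Appendix C.2.

## 5 Discussion

In a fixed dimension $d\ge3$, training the first layer does not make minimum-norm interpolation consistent. Benign interpolating classifiers exist, but their margin must be a vanishing fraction of the optimum.

We do not settle $d=2$. There the inverse squared distance to the nearest neighbor has infinite mean, and our proof of Lemma 1 fails. We also assume a density on $\mathbb R^d$, which excludes inputs confined to a sphere.

The exponents in (2) approach each other as $d$ grows, but they do not match, and the upper bound is informative only for small $p$. It remains open whether the exact minimizer has error of order $p$.

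Gradient flow at finite width is in general only known to reach a stationary point of (1) [16]. Our results cover such a point when its margin is within a constant factor of the optimum. Extending them to all stationary points would require using stationarity in place of the norm bound.

## Appendix A. Proof of Lemma 1

**From Sobolev norms to networks.** Every $g\in C_c^\infty(\mathbb R^d)$ satisfies

$$
\|g\|^2\le C\int(1+|\omega|^{d+3})\,|\hat g(\omega)|^2\,d\omega. \tag{5}
$$

This embedding is known [18], and we include the short argument. Fourier inversion in polar coordinates gives $g(x)=\int_{S^{d-1}}G_w(w\cdot x)\,dw$, where

$$
G_w(t)=(2\pi)^{-d}\operatorname{Re}\int_0^\infty\hat g(\tau w)e^{i\tau t}\tau^{d-1}\,d\tau.
$$

For $|t|\le1$, Taylor's formula reads

$$
G_w(t)=G_w(-1)+G_w'(-1)(t+1)_++\int_{-1}^1G_w''(b)(t-b)_+\,db.
$$

Thus $\|g\|\le C\int\|G_w\|_{H^2(\mathbb R)}\,dw$. By Plancherel's theorem,

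$$
\int\|G_w\|_{H^2(\mathbb R)}^2\,dw\le C\int(1+|\omega|^4)|\omega|^{d-1}|\hat g(\omega)|^2\,d\omega,
$$

and Cauchy–Schwarz gives (5).

**Construction.** Let $r=n^{-1/d}$. Let $\ell_i\le\ell_i'$ be the distances from $X_i$ to its nearest and second nearest neighbors, and let $e_i$ be the unit vector pointing to the nearest one. Put $s_i=\delta\min\{\ell_i'/2,r\}$.

No point lies in three of the open balls with centers $X_i$ and radii $s_i$. Otherwise, the center with the largest $\ell_i'$ would have two other sample points at distance less than $\ell_i'$.

Fix a smooth $\psi$ with compact support in the open unit ball and $\psi(0)=1$. Define

$$
g(x)=\sum_iZ_i\,\psi\Big(\frac{x-X_i}{s_i}\Big)\Big(1-\frac{e_i\cdot(x-X_i)}{\ell_i}\Big).
$$

The $i$th term equals $Z_i$ at $X_i$. It vanishes at the nearest neighbor because of the affine factor, and at all other sample points because of the cutoff. Hence $g(X_i)=Z_i$ and $P(g\ne0)\le Cn(\delta r)^d=C\delta^d$.

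The $i$th term has the form $z_i\Psi_i((x-X_i)/s_i)$, where $z_i=Z_i(1+s_i/\ell_i)$ and the derivatives of $\Psi_i$ up to order $d+1$ are bounded by $C$. Since the supports have overlap at most two, the sum $g_J$ over any index set $J$ satisfies

$$
\int|\omega|^{2k}|\hat g_J|^2\le C\sum_{i\in J}z_i^2s_i^{d-2k},\qquad k\in\{0,d+1\}.
$$

Given $\tau>0$, use $k=0$ for the terms with $\tau s_i\le1$ and $k=d+1$ for the others. This yields

$$
\int_{|\omega|>\tau}|\hat g|^2\le C\sum_iz_i^2s_i^d\min\{1,(\tau s_i)^{-2d-2}\}.
$$

Multiply by $\tau^{d+2}$ and integrate over $\tau>0$. Together with (5) and $s_i\le1$, this gives

$$
\|g\|^2\le C\sum_iz_i^2s_i^{-3}\le C\delta^{-3}r^{-3}\sum_iZ_i^2W_i, \tag{6}
$$

where $W_i=T_i^3+(r/\ell_i)^2T_i$ and $T_i=\max\{2r/\ell_i',1\}$. The weights $W_i$ do not depend on $\delta$.

**Averaging.** Conditionally on $(X_i,Z_i)$, the density bound gives $\Pr(\ell_i\le tr)\le Ct^d$ and $\Pr(\ell_i'\le tr)\le Ct^{2d}$. As $d\ge3$, the conditional expectations of $(r/\ell_i)^{2.75}$ and $T_i^{5.5}$ are bounded. Hölder's inequality with exponents $5/4$ and $5$ then shows that $E[W_i^{1.1}\mid X_i,Z_i]\le C$.

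Therefore $U_i=Z_i^2W_i$ satisfies $EU_i\le C\,EZ^2$ and, for every $t>0$,

$$
E[U_i1\{U_i>t^2\}]\le C\,E[Z^21\{Z^2>t\}]+Ct^{-0.1}EZ^2.
$$

So truncating each $U_i$ at $n^{1/4}$ changes their average by a quantity tending to zero in probability.

A point is among the two nearest neighbors of at most $C$ others [8, Corollary 11.1]. Replacing one observation thus changes the truncated average by at most $Cn^{-3/4}$, and its variance tends to zero by the Efron–Stein inequality. Hence $\sum_iU_i\le Cn\,EZ^2$ with high probability. Since $nr^{-3}=n^{2/\kappa}$, the lemma follows from (6). ∎

## Appendix B. Proof of generalization results

### B.1 Proof of Theorem 1

**Preliminaries.** We use Maurey's sampling argument [22] at several scales, as in entropy bounds for convex hulls [2, 6]. The approximating set below does not depend on the seminorm, which will be essential in Appendix C.

**Lemma 2.** *Let $k\ge1$ and $R\ge2$. Let $L_j$, indexed by finitely many integers, be nonempty subsets of a real vector space with*

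$$
|L_j|\le k2^{dj}\ \ (j<0),\qquad |L_j|\le Rk2^{dj}\ \ (j\ge0).
$$

*There is a set $\mathcal N$ with $\log|\mathcal N|\le C_1k\log R$, where $C_1=C_1(d)$, that has the following property. Let $\|\cdot\|_*$ be any seminorm induced by a positive semidefinite bilinear form such that $\|\psi\|_*\le A\max\{2^{-j},4^{-j}\}$ for all $j$ and all $\psi\in L_j$. Then every element of $\sum_j\operatorname{conv}(\pm L_j)$ is within distance $9A/\sqrt k$ of $\mathcal N$.*

*Proof.* Let $t_j=k2^{-j}$ for $j\ge0$, let $t_j=k2^{-5j}$ for $j<0$, and put $k_j=\lfloor t_j\rfloor$. Let $\mathcal N_j$ consist of all averages of $k_j$ elements of $\pm L_j$, with repetition allowed. If $k_j=0$, take $\mathcal N_j=\{0\}$. Set $\mathcal N=\sum_j\mathcal N_j$.

An element of $\operatorname{conv}(\pm L_j)$ is the mean of a random element of $\pm L_j$. Averaging $k_j$ independent copies shows that its distance to $\mathcal N_j$ is at most

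$$
\frac{A\max\{2^{-j},4^{-j}\}}{\sqrt{\max\{k_j,1\}}}\le\frac{\sqrt2\,A\,2^{-|j|/2}}{\sqrt k}.
$$

These errors sum to at most $9A/\sqrt k$.

For the cardinality, use $|\mathcal N_j|\le\binom{2|L_j|+k_j}{k_j}$ and $\log\binom{a+b}{a}\le a\log(e+eb/a)$. The last bound is increasing in $a$ and $b$. For $j\ge0$, taking $a=k_j$ gives $\log|\mathcal N_j|\le Ck2^{-j}(1+j)\log R$. For $j<0$, taking $a=2|L_j|$ gives $\log|\mathcal N_j|\le Ck2^{-d|j|}|j|$. Both bounds are summable. ∎

**Shattering.** A class *$\gamma$-shatters* $x_1,\dots,x_v$ if there are levels $t_i$ such that, for every $s\in\{\pm1\}^v$, some member $f$ satisfies $s_i(f(x_i)-t_i)\ge\gamma$ for all $i$. The next proof combines the decomposition behind the entropy bounds of Siegel and Xu [25] with Matoušek's idea of controlling Euclidean distance and crossing distance together [19].

**Lemma 3.** *If $\mathcal V(B)$ $\gamma$-shatters $v$ points of $\mathbb B$, then $v\le C(B/\gamma)^\kappa$, where $C=C(d)$.*

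*Proof.* By scaling, take $B=1$. Let $Q$ be the uniform distribution on the lifted points $\tilde x_1,\dots,\tilde x_v$, and let $H_\theta=\{z\in\mathbb R^{d+1}:\theta\cdot z>0\}$.

We use Haussler's packing lemma ([12]; [20, Lemma 5.14]). It states that if a family of sets has $O(N^d)$ traces on every $N$ points, then any subfamily whose pairwise symmetric differences have measure greater than $\delta$ has size $O(\delta^{-d})$, uniformly over probability measures. The version for general measures follows from the finite version by sampling.

The sets $H_\theta$ have $O(N^d)$ traces. Apply the packing lemma to the average of $Q$ and the uniform distribution on $S^d$. Under the latter, $H_\theta\triangle H_{\theta'}$ has measure at least $|\theta-\theta'|/\pi$. For every $\delta\le1$, we obtain a net of at most $C_0\delta^{-d}$ parameters such that each $\theta$ has a representative $\theta'$ with

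$$
|\theta-\theta'|\le\delta,\qquad Q(H_\theta\triangle H_{\theta'})\le\delta.
$$

For $k\ge2^{d+1}C_0$, define $\delta_*\le1$ by $k=2^{d+1}C_0\delta_*^{-d}$. Take nets at the scales $\delta_j=2^{-j}\delta_*$ for $j_0\le j\le J$, where $\delta_{j_0}\in(1/2,1]$ and $\delta_J<1/v$. Fix a representative map for each net. Given $\theta$, let $\theta_J$ be its representative at level $J$, and let $\theta_{j-1}$ be the representative of $\theta_j$ at level $j-1$. Then $|\theta-\theta_j|\le2\delta_j$.

Write $\chi_j(x)=1\{\tilde x\in H_{\theta_j}\}$ and $\chi_{j_0-1}=0$. Since $\delta_J<1/v$, on the $v$ points we have

$$
\phi_\theta(x)=\sum_{j=j_0}^J(\chi_j-\chi_{j-1})(x)\;\theta\cdot\tilde x.
$$

The $j$th term is a convex combination of the functions

$$
(\chi_j-\chi_{j-1})(x)\,(\theta_j+2\delta_j\zeta)\cdot\tilde x,\qquad\zeta\in\{\pm1\}^{d+1}.
$$

Let $L_j$ collect these functions over all choices of $\theta_j$ and $\zeta$, so that $|L_j|\le k2^{dj}$.

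For $j>j_0$, the set where $\chi_j\ne\chi_{j-1}$ has $Q$-measure at most $2\delta_j$. On that set, $|\theta_j\cdot\tilde x|\le|(\theta_j-\theta_{j-1})\cdot\tilde x|\le C\delta_j$. Each member of $L_j$ therefore has $L^2(Q)$ norm at most $C\delta_j^{3/2}$. The same bound is trivial for $j=j_0$.

The restriction of $\mathcal V(1)$ to the points lies in $\sum_j\operatorname{conv}(\pm L_j)$. By Lemma 2 with $R=2$ and $A=C\delta_*^{3/2}$, it is covered by $e^{Ck}$ balls of radius $Ck^{-1/\kappa}$ in $L^2(Q)$.

On the other hand, there are $e^{cv}$ sign vectors at pairwise Hamming distance at least $v/4$. The functions realizing them are $\gamma$-separated in $L^2(Q)$. For large $v$, take $k$ to be a sufficiently small multiple of $v$. Two of these functions then lie in one ball, so $\gamma\le Cv^{-1/\kappa}$. For bounded $v\ge1$, this inequality follows from $\gamma\le\sqrt2$. ∎

**Covering.** We use the following case of a theorem of Rudelson and Vershynin [24, Theorem 4.4]. There are absolute constants $c_0,C$ such that, for $v\ge1$, a subset of $[0,1]^N$ that $c_0$-shatters no more than $v$ coordinates is covered by $\exp(Cv\log^2(e+N/v))$ sup-norm balls of radius $1/4$.

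Apply this to the functions $(x,y)\mapsto\min\{1,(yf(x))_+\}$ with $f\in\mathcal V(B)$. Changing signs coordinatewise and clipping do not increase the number of shattered points. By Lemma 3, on any $2n$ observations this class has a $1/4$-cover of size $\mathsf N$, where

$$
\log\mathsf N\le Cn\,\Phi(B^\kappa/n).
$$

**Symmetrization.** We finish with the standard double-sample argument [3]. Let $t\ge8/n$, and suppose that some $f\in\mathcal V(B)$ has $P(Yf\le0)>8P_n(Yf<1)+t$. By Chebyshev's inequality, with probability at least $1/2$ an independent second sample satisfies

$$
P_n'(Yf\le0)>4P_n(Yf<1)+t/2.
$$

Take the cover element for $f$ on the pooled sample, and let $T$ be the set of observations at which it is below $1/2$. Then $\{yf\le0\}\subset T\subset\{yf<1\}$. Hence $|T|>nt/2$, and the second sample has at least $3|T|/5$ more members of $T$ than the first.

Now condition on the pooled sample and swap corresponding observations independently at random. For fixed $T$, the difference of the two counts is a sum of at most $|T|$ independent signs. Hoeffding's inequality bounds the probability of the preceding event by $e^{-9|T|/50}\le e^{-nt/12}$.

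The original event thus has probability at most $2\mathsf Ne^{-nt/12}$. Since $n\Phi(B^\kappa/n)\ge\log^2(e+n)$, choosing $t=C\Phi(B^\kappa/n)$ makes this at most $1/n$. ∎

### B.2 Proof of Theorems 2 and 3

**Classification.** Apply Theorem 1 to the clean labels $f^\star(X_i)$, with $B=CK\sqrt p\,n^{1/\kappa}$. With high probability, $\mathcal I_n(K)\subset\mathcal V(B)$ and at most $2pn$ labels are flipped. A feasible function has clean margin at least one at all other points. Its clean error is therefore at most $16p+C\Phi((CK)^\kappa p^{\kappa/2})$, which proves Theorem 2. ∎

**Regression.** Let $f_0$ and $Z_i$ be as in the derivation of (3). For $f\in\mathcal I_n(K)$, put $g=f-f_0$, so that $g(X_i)=Z_i$. With high probability, $n^{-1}\sum_iZ_i^2\le3\sigma^2$ and all such $g$ satisfy $\|g\|\le B:=CK\sigma n^{1/\kappa}$.

For each integer $l\ge0$ with $t=2^l\sigma\le B$, the functions $2\pm g/t$ belong to $\mathcal V(3B/t)$. Apply Theorem 1 to this class with all labels equal to one. There are $O(\log n)$ values of $l$, so with high probability all of them satisfy

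$$
P(|g|\ge2^{l+1}\sigma)\le8P_n(|g|>2^l\sigma)+C\,\Phi\big((3CK)^\kappa2^{-\kappa l}\big)\le C'(1+l)^22^{-\kappa l}.
$$

Here $C'$ also depends on $K$, and the last step uses Markov's inequality and $\kappa<2$. If $2^l\sigma>B$, the left side is zero because $|g|\le\sqrt2B$.

Summing over $l$ shows that $E|g|^q$ is at most a constant times $\sigma^q$ when $q<\kappa$. Since $E|f_0-f^\star|^q\le\sigma^q$, Theorem 3 follows. ∎

## Appendix C. Proof of hardness results

### C.1 Proof of Theorem 4

Let $v_d$ be the volume of $\mathbb B$. Define constants $\alpha$ and $c_1$ by

$$
\Lambda2^dv_d\sqrt{2\alpha}=\tfrac18,\qquad\Lambda v_d(2c_1)^d=\tfrac1{20}.
$$

Choose $c_2\in(0,1]$ with $300(c_2/c_1)^d\le0.1$, and put

$$
r=c_1m^{-1/d},\qquad M=\lfloor c_2\varepsilon^{-1/d}\rfloor,\qquad\rho=r/M.
$$

The integer $M$ does not depend on $m$. By decreasing $\varepsilon_0$, we may assume that it exceeds any given constant depending on $d$ and $\Lambda$. We take $m$ large enough that $r\le1$.

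Let $u$ be uniform on the ball of radius $\rho$ about the origin, and let $I$ be an independent uniform index in $\{1,\dots,m\}$. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation over $(I,u)$ with the sample held fixed.

Call $x$ a *dip of $h$ along $u$* if there is a slope $\lambda$ with $|\lambda|\le\alpha M$ such that

$$
h(x+ju)-h(x)\ge1+\lambda j-\alpha j^2\qquad\text{for all integers }1\le|j|\le M. \tag{7}
$$

The proof uses three lemmas. The first says that a fixed function has few dips.

**Lemma 4.** *For every continuous $h:\mathbb R^d\to\mathbb R$ and every $|u|\le\rho$, the probability that $X$ is a dip of $h$ along $u$ is at most $1/4$.*

The second says that most progressions through the sample avoid any given set of small probability.

**Lemma 5.** *With high probability, every continuous $f:\mathbb R^d\to\mathbb R$ with $P(f(X)<0)\le\varepsilon$ satisfies*

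$$
\mathbb P_*\big(f(X_I+ju)\ge0\text{ for all }1\le|j|\le M\big)\ge0.7.
$$

The third compresses a network while preserving its shape along progressions. For a function $g$, let $D_j=g(x+(j+1)u)-g(x+ju)$ for $-M\le j<M$, and define

$$
Q_{x,u}(g)^2=\frac{D_0^2}{M^2}+\sum_{j\ne0}\frac{(D_j-D_0)^2}{|j|^3},\qquad\|g\|_*^2=\mathbb E_*\,Q_{X_I,u}(g)^2.
$$

**Lemma 6.** *There is a deterministic set $\mathcal N$ of at most $e^{m/16}$ continuous functions such that, with high probability, every $\mu$ with $|\mu|(S^d)\le1$ satisfies*

$$
\min_{h\in\mathcal N}\|h-f_\mu\|_*^2\le\frac{C_2\,\rho^3\log M}{m},
$$

*where $C_2=C_2(d,\Lambda)$.*

We first deduce the theorem from these lemmas. Define $B$ by

$$
B^2=\frac{\alpha^2m}{10\,C_2\,\rho^3\log M}\ge\frac{c\,m^{1+3/d}}{\varepsilon^{3/d}\log(1/\varepsilon)}.
$$

For fixed $h$, the quantity $\mathbb P_*(X_I\text{ is a dip of }h\text{ along }u)$ is an average of $m$ independent variables in $[0,1]$. Their mean is at most $1/4$ by Lemma 4. By Hoeffding's inequality and a union bound, with probability at least $1-e^{m/16}e^{-m/8}$,

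$$
\mathbb P_*(X_I\text{ is a dip of }h\text{ along }u)\le\tfrac12\qquad\text{for all }h\in B\mathcal N. \tag{8}
$$

Work on this event and the events of Lemmas 5 and 6. Suppose that $f=f_\mu$ satisfies the hypotheses of the theorem and that $|\mu|(S^d)\le B$. Lemma 6 gives $h\in B\mathcal N$ such that $g=h-f$ has $\|g\|_*^2\le\alpha^2/10$. By Markov's inequality, $Q_{X_I,u}(g)\le\alpha$ with $\mathbb P_*$-probability at least $0.9$.

Whenever $Q_{x,u}(g)\le\alpha$, we have $|D_0|\le\alpha M$. Telescoping and Cauchy–Schwarz also give, for $1\le|j|\le M$,

$$
|g(x+ju)-g(x)-jD_0|\le\alpha\Big(\sum_{l=1}^{|j|}l^3\Big)^{1/2}\le\alpha j^2.
$$

If in addition $f(x)\le-1$ and $f(x+ju)\ge0$ for these $j$, then $h=f+g$ satisfies (7) with $\lambda=D_0$. By Lemma 5, $X_I$ is therefore a dip of $h$ along $u$ with $\mathbb P_*$-probability at least $0.6$. This contradicts (8), so $\|f\|>B$. ∎

#### C.1.1 Proof of Lemma 4

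The argument is a discrete, one-dimensional analogue of the Alexandrov–Bakelman–Pucci estimate. Fix $z$, and suppose that exactly $N\ge2$ of the points $z+tu$, $t=0,\dots,M-1$, are dips. Choose an admissible slope for each of them.

Consider two consecutive dips, separated by $s$ steps, with slopes $\lambda$ and $\lambda'$. Apply (7) at the first with $j=s$ and at the second with $j=-s$. Adding the two inequalities gives

$$
\lambda'-\lambda\ge\frac2s-2\alpha s.
$$

The gaps $s_1,\dots,s_{N-1}$ sum to at most $M$, and all slopes lie in $[-\alpha M,\alpha M]$. Summing over the gaps and using Cauchy–Schwarz,

$$
\frac{(N-1)^2}{M}\le\sum_l\frac1{s_l}\le2\alpha M.
$$

Thus $N\le1+M\sqrt{2\alpha}$, which also holds when $N\le1$.

Let $S$ be the closed set of dips in $\mathbb B$. Since $M|u|\le1$,

$$
M\operatorname{vol}(S)=\int_{2\mathbb B}\sum_{t=0}^{M-1}1\{z+tu\in S\}\,dz\le2^dv_d\big(1+M\sqrt{2\alpha}\big).
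$$

Hence $P(X\in S)\le\Lambda2^dv_d/M+1/8\le1/4$ for large $M$. ∎

#### C.1.2 Proof of Lemma 5

Call a sample point *isolated* if no other sample point lies within distance $2r$. By the choice of $c_1$, each point is isolated with probability at least $0.95$. A ball of radius $2r$ contains at most $3^d$ isolated points, so moving one observation changes their number by at most a constant. By the Efron–Stein inequality, with high probability at least $0.9m$ points are isolated.

Let $G\subset\mathbb B$ be the set where the density of $X$ is at least $1/(100v_d)$, so that $P(G)\ge0.99$. Translation is continuous in $L^1$, the density is bounded, $M$ is fixed, and $r\to0$. For large $m$, all the points $X+ju$ with $|j|\le M$ therefore belong to $G$ with probability at least $0.98$. By Hoeffding's inequality, with high probability

$$
\mathbb P_*(X_I+ju\in G\text{ for all }|j|\le M)\ge0.9.
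$$

Neither of these two events depends on $f$. Given $f$, the set $A=G\cap\{f<0\}$ has volume at most $100v_d\varepsilon$. The point $X_i+ju$ is uniform on the ball of radius $|j|\rho\le r$ about $X_i$, and these balls are disjoint for isolated $X_i$. Hence

$$
\mathbb P_*(X_I\text{ is isolated},\ X_I+ju\in A)\le\frac{\operatorname{vol}(A)}{m\,v_d|j|^d\rho^d}\le100\,(c_2/c_1)^d\,|j|^{-d}.
$$

The sum over $j\ne0$ is at most $0.1$ by the choice of $c_2$. The three exceptional events together have $\mathbb P_*$-probability at most $0.3$. ∎

#### C.1.3 Proof of Lemma 6

**Points near a hyperplane.** For $\theta=(w,b)\in S^d$, we have $P(|\theta\cdot\tilde X|\le t)\le Ct$. If $|w|\ge1/4$, the event is a slab of width at most $8t$. If $|w|<1/4$, it is empty for $t\le1/2$.

Slabs form a VC class, so with high probability their empirical probabilities deviate uniformly by $O(\sqrt{\log m/m})$ [8, Chapter 12]. This is $o(\rho)$ because $d\ge3$. Thus, with high probability,

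$$
\mathbb P_*\big(|\theta\cdot\tilde X_I|\le t\big)\le Ct\qquad\text{for all }\theta\in S^d\text{ and }t\ge\rho. \tag{9}
$$

**Distances between neurons.** On the event (9), we claim that $|\theta-\theta'|\le\delta\le2$ implies

$$
\|\phi_\theta-\phi_{\theta'}\|_*^2\le C\min\{\rho,\delta\}^2\Big(\rho+\frac{\delta}{M^2}\Big). \tag{10}
$$

Let $g=\phi_\theta-\phi_{\theta'}$ and $x=X_I$. The function $g$ is $2$-Lipschitz and is bounded by $3\delta$ on $2\mathbb B$. Hence $|D_j|\le6\min\{\rho,\delta\}$ for every $j$.

For $j\ne0$, suppose that $|\theta\cdot\tilde x|$ and $|\theta'\cdot\tilde x|$ both exceed $2|j|\rho$. Then $g$ is affine on a segment containing all the points that enter $D_0$ and $D_j$, so $D_j=D_0$. By (9),

$$
\mathbb E_*(D_j-D_0)^2\le C|j|\rho\min\{\rho,\delta\}^2.
$$

Next suppose that $|\theta\cdot\tilde x|>\rho+2\delta$. Then the two neurons are both active or both inactive on $[x,x+u]$, so $|D_0|\le\delta\rho$. Using (9) again,

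$$
\mathbb E_*D_0^2\le\delta^2\rho^2+C(\rho+\delta)\min\{\rho,\delta\}^2\le C(\rho+\delta)\min\{\rho,\delta\}^2.
$$

Summing with the weights in $Q_{x,u}$ proves (10). A single neuron has $|D_j|\le\rho$, and the same argument gives

$$
\|\phi_\theta\|_*^2\le C\rho^2(\rho+M^{-2}). \tag{11}
$$

**Choice of scales.** For $\delta\le1$, the sphere $S^d$ has a Euclidean $\delta$-net of size at most $C_3\delta^{-d}$. With $C_1$ from Lemma 2, set

$$
R=M^{d+1},\qquad k=\frac{m}{16\,C_1\log R},\qquad\delta_*=(C_3/k)^{1/d}.
$$

Since $\rho=c_1m^{-1/d}/M$, for all sufficiently large $M$ we have

$$
\delta_*\le M^2\rho,\qquad C_3\rho^{-d}\le Rk. \tag{12}
$$

Let $\delta_j=2^{-j}\delta_*$ for $j<0$ and $\delta_j=2^{-j}\rho$ for $j\ge0$. For large $m$, we have $k\ge1$, and there is $j_0<0$ with $\delta_{j_0}\in(1/2,1]$. Choose $J\ge0$ with $2^{-J}\le k^{-1/2}$, and fix deterministic $\delta_j$-nets $\Theta_j$ for $j_0\le j\le J$.

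For $j>j_0$, assign to each $\theta\in\Theta_j$ a nearest point $\pi_j(\theta)\in\Theta_{j-1}$. Define

$$
L_{j_0}=\{\phi_\theta:\theta\in\Theta_{j_0}\},\qquad L_j=\{\phi_\theta-\phi_{\pi_j(\theta)}:\theta\in\Theta_j\}\quad(j>j_0).
$$

By the definition of $\delta_*$ and (12), these sets meet the cardinality conditions of Lemma 2. The resulting set $\mathcal N$ is deterministic, consists of finite networks, and has $\log|\mathcal N|\le m/16$.

**Final bound.** On the event (9), inequalities (10)–(12) show that every $\psi\in L_j$ satisfies

$$
\|\psi\|_*^2\le C\rho^34^{-j}\quad(j\ge1),\qquad\|\psi\|_*^2\le C\rho^2\Big(\rho+\frac{2^{1-j}\delta_*}{M^2}\Big)\le C\rho^32^{-j}\quad(j\le0).
$$

So the seminorm condition of Lemma 2 holds with $A=C\rho^{3/2}$.

Given $\mu$ with $|\mu|(S^d)\le1$, move each parameter to a nearest point of $\Theta_J$. By (10) and Minkowski's inequality, this changes $f_\mu$ by at most $C\rho^{3/2}2^{-J}\le C\rho^{3/2}/\sqrt k$ in $\|\cdot\|_*$. Telescoping along the maps $\pi_j$ places the resulting function in $\sum_j\operatorname{conv}(\pm L_j)$. Lemma 2 now gives $h\in\mathcal N$ with

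$$
\|h-f_\mu\|_*^2\le C\rho^3/k\le C_2\,\rho^3\log M/m.\qquad∎
$$

### C.2 Proof of Theorems 5 and 6, Corollary 1, and Proposition 1

In the first three proofs, we apply Theorem 4 to the observations that fall in a fixed event of positive probability. Given their indices, their inputs are i.i.d. from the conditional law, which again has a bounded density.

**Theorem 5.** By symmetry, assume that $P(f^\star=1)\ge1/2$. Let $P_+$ be the law of $X$ given $f^\star(X)=1$. Its density is at most $2\Lambda$. With high probability there are $m\ge pn/3$ flipped observations with $f^\star(X_i)=1$. Their inputs have law $P_+$, and every feasible $f$ is at most $-1$ at each of them.

Take $\varepsilon=ap/\log^{d/3}(1/p)$ for a small constant $a>0$. Then $\varepsilon\le\varepsilon_0$ and $\log(1/\varepsilon)\le C\log(e/a)\log(1/p)$. If a feasible $f$ has $P_+(f<0)\le\varepsilon$, Theorem 4 gives

$$
\|f\|^2\ge\frac{c\,a^{-3/d}}{\log(e/a)}\;p\,n^{2/\kappa}.
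$$

When $a$ is small in terms of $d,\Lambda,K$, this exceeds $K^2B_n^2$ by (3). Every $f\in\mathcal I_n(K)$ therefore has $P(f^\star f<0)\ge\varepsilon/2$. ∎

**Theorem 6.** Choose $\tau>0$ with $\pi_0=P(\xi\le-4\tau)>0$. Choose $f_0\in C_c^\infty$ such that $A=\{|f_0-f^\star|\le\sigma\tau\}$ has probability at least $1/2$. With high probability, at least $\pi_0n/3$ observations have $X_i\in A$ and $\xi_i\le-4\tau$. Their inputs have the law of $X$ given $A$.

For $f\in\mathcal I_n(K)$, the function $g=2+(f-f_0)/(\sigma\tau)$ is at most $-1$ at these inputs. By (3), $\|g\|\le CKn^{1/\kappa}/\tau$ for large $n$. Theorem 4 thus gives $P(g<0\mid A)>\varepsilon$ for some $\varepsilon>0$ depending only on $d,\Lambda,K,\tau,\pi_0$. On $A\cap\{g<0\}$ we have $f-f^\star<-\sigma\tau$, which proves the claim. ∎

**Corollary 1.** By symmetry, assume that $A=\{\frac12+\tau\le\eta<1\}$ has positive probability for some $\tau>0$. Then $\pi_0=P(X\in A,\,Y=-1)>0$. Lemma 1 with $Z=Y$ gives $B_n\le Cn^{1/\kappa}$ with high probability.

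Apply Theorem 4 to the observations with $X_i\in A$ and $Y_i=-1$, whose inputs have density at most $\Lambda/\pi_0$. For some fixed $\varepsilon>0$, every $f\in\mathcal I_n(K)$ then satisfies $P(A\cap\{f<0\})\ge\pi_0\varepsilon$. Predicting $-1$ on $A$ has conditional excess risk at least $2\tau$, so the excess risk is at least $2\tau\pi_0\varepsilon$. ∎

**Proposition 1.** Fix $\delta\in(0,1]$ and choose $f_0\in C_c^\infty$ with $E(f_0-f^\star)^2\le\delta$, so that $P(f^\star f_0\le0)\le\delta$. Apply Lemma 1 to $Z=Y-f_0(X)$ with this $\delta$. With high probability, $f_0+g$ is feasible, has clean error at most $\delta+C\delta^d$, and has norm at most $C\delta^{-3/2}n^{1/\kappa}$. By (4), it belongs to $\mathcal I_n(K_n)$ with high probability. Since $\delta$ is arbitrary, the claim follows. ∎
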